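\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QI}{\ensuremath{(\textsf{QI})}\xspace}
\newcommand{\OP}{\ensuremath{(\textsf{OptPersp})}\xspace}
\newcommand{\Shor}{\ensuremath{(\textsf{Shor})}\xspace}

\newtheorem{theorem}{Theorem}

\title[Optimal perspective formulation vs.\ Shor's SDP: a short proof]
{A short proof that the optimal perspective formulation and Shor's SDP are equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han, G\'omez and Atamt\"urk used semidefinite duality to show that the optimal
perspective formulation of a quadratic program with indicators is as strong as
Shor's SDP. We give an elementary proof of their theorem: once the other
variables are fixed, the relaxed indicators range over a box, and each vertex
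of this box lifts to Shor's SDP by inspection.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns two convex relaxations of the mixed-integer problem
\begin{align*}
\min\;& a'x+b'y+y'Qy\\
\QI\qquad\text{s.t.}\;& y_i(1-x_i)=0 &&\forall i\in[n]\\
& x\in\{0,1\}^n,\; y\in\R^n_+,\; (x,y)\in\mathcal X.
\end{align*}
Here $a,b\in\R^n$, the symmetric matrix $Q$ is positive semidefinite (PSD),
and the closed convex set $\mathcal X\subseteq\R^n\times\R^n$ collects any side
constraints. Setting the indicator $x_i$ to zero switches off $y_i$. Portfolio
selection with a limited number of assets is a classical example
\cite{bienstock}.

One way to relax \QI is to separate diagonal terms $d_iy_i^2$ from the
objective and replace them with their perspectives $d_iy_i^2/x_i$
\cite{frangioni,gunluk}. Dong, Chen and Linderoth \cite{dcl} express the best
bound of this kind as a semidefinite program (SDP), the optimal perspective
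formulation. Another way, due to Shor \cite{shor}, is to linearize all products
of two variables, including the indicators. The resulting SDP is larger, and it
is at least as strong \cite{dl}.

Han, G\'omez and Atamt\"urk \cite[Theorem~1]{hga} proved that the two
relaxations are equivalent. To lift a solution of the smaller one to the larger
one, they set up an auxiliary SDP and pass to its dual. They then bound the dual
objective using a Schur complement, the arithmetic--geometric mean inequality
and a case analysis.

A direct lifting is known when every relaxed indicator takes the least value
that its perspective constraint allows. In that case it is enough to rescale
the continuous variables. This rescaling underlies the connection with max-cut
in \cite[Section~4]{dcl}, and Cory-Wright and Pauphilet
\cite[Theorem~1]{cwp} use a matrix version of it to shrink a lifted relaxation
for low-rank optimization. In both settings the relaxed indicators, or their
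matrix analogue, can be lowered without loss of optimality. This fails for \QI,
where $a$ may have negative entries and $\mathcal X$ may prevent $x$ from
decreasing. In related work, Hou, Nguyen, Toh and Wang \cite{hntw} reduce an
SDP--RLT relaxation of cardinality-constrained problems from order $2n+1$ to
order $n+1$; we cite their statement and have not compared their proof with
ours. One could also deduce the equivalence from the theorem of Grone et al.\
\cite{grone} on PSD completions with a chordal pattern, but this leaves the
construction of the lifting to that theorem.

The observation of this note is that the known rescaling needs only one trivial
companion, namely replacing an indicator with the constant $1$. Choosing between
the two separately in each coordinate gives the vertices of a box, and convexity
gives the rest of the box. This proves the theorem of \cite{hga} in full,
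without duality or a completion theorem, and the lifting requires no inequality
to be checked.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and set $0/0=0$. The Gram matrix of vectors
$g_1,\dots,g_m$ has entries $\ip{g_i}{g_j}$; a symmetric matrix is PSD exactly
when it is a Gram matrix. The \emph{leading block} of a $2n\times 2n$ matrix is
its upper left $n\times n$ submatrix.

\section{Shor's SDP vs.\ the optimal perspective formulation}

We recall the two relaxations from \cite{hga} before comparing them. The optimal
perspective formulation uses a symmetric matrix $Y$ in place of $yy'$:
\begin{subequations}
\begin{align}
\min\;& a'x+b'y+\sum_{i,j\in[n]}Q_{ij}Y_{ij}\\
\OP\qquad\text{s.t.}\;&
\begin{pmatrix}1&y'\\ y&Y\end{pmatrix}\succeq0 \label{eq:p-psd}\\
& y_i^2\le Y_{ii}x_i \qquad\forall i\in[n] \label{eq:p-cone}\\
& 0\le x\le 1,\; y\ge0,\; (x,y)\in\mathcal X. \label{eq:p-side}
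\end{align}
\end{subequations}
Shor's SDP uses a symmetric matrix $Z$ in place of $zz'$, where
$z=(y',x')'\in\R^{2n}$:
\begin{subequations}
\begin{align}
\min\;& a'x+b'y+\sum_{i,j\in[n]}Q_{ij}Z_{ij}\\
\Shor\qquad\text{s.t.}\;&
\begin{pmatrix}1&z'\\ z&Z\end{pmatrix}\succeq0 \label{eq:s-psd}\\
& Z_{n+i,n+i}=x_i,\quad Z_{i,n+i}=y_i \qquad\forall i\in[n] \label{eq:s-eq}\\
& 0\le x\le 1,\; y\ge0,\; (x,y)\in\mathcal X. \label{eq:s-side}
\end{align}
\end{subequations}
Constraints \eqref{eq:p-psd} and \eqref{eq:s-psd} are the usual linear forms of
$Y\succeq yy'$ and $Z\succeq zz'$.

\begin{theorem}[Han, G\'omez and Atamt\"urk \cite{hga}]\label{thm:main}
The relaxations \OP and \Shor are equivalent. Precisely, $(x,y,Y)$ is feasible
for \OP if and only if $(x,y,Z)$ is feasible for \Shor for some $Z$ with leading
block $Y$, and the two points then have the same objective value.
\end{theorem}

\begin{proof}
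The objectives agree whenever $Y$ is the leading block of $Z$, and constraints
\eqref{eq:p-side} and \eqref{eq:s-side} are identical. If $(x,y,Z)$ is feasible
for \Shor, then the matrix in \eqref{eq:p-psd} is a principal submatrix of the
one in \eqref{eq:s-psd}, and $Y_{ii}x_i-y_i^2$ is a principal minor of $Z$ by
\eqref{eq:s-eq}. Hence $(x,y,Y)$ is feasible for \OP.

For the converse, fix $(y,Y)$ satisfying \eqref{eq:p-psd}, and note that
$Y_{ii}=0$ forces $y_i=0$. The set
\[
\mathcal C=\{x\in\R^n:\ \text{\eqref{eq:s-psd} and \eqref{eq:s-eq} hold for some
$Z$ with leading block $Y$}\}
\]
is convex, because its defining constraints are convex in $(x,Z)$. Every $x$
satisfying \eqref{eq:p-cone} and \eqref{eq:p-side} lies in the box
\[
\mathcal B=\prod_{i\in[n]}\bigl[\,y_i^2/Y_{ii},\ 1\,\bigr].
\]
It therefore suffices to show that $\mathcal C$ contains each vertex $x$ of
$\mathcal B$.

Write the matrix in \eqref{eq:p-psd} as the Gram matrix of vectors
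$v_0,v_1,\dots,v_n$, so that $\ip{v_0}{v_0}=1$, $\ip{v_0}{v_i}=y_i$ and
$\ip{v_i}{v_j}=Y_{ij}$ for $i,j\in[n]$. For $i\in[n]$, let
\begin{equation}\label{eq:choice}
u_i=\begin{cases}
v_0 &\text{if } x_i=1,\\
(y_i/Y_{ii})\,v_i &\text{if } x_i=y_i^2/Y_{ii}<1.
\end{cases}
\end{equation}
In both cases, substitution gives
\[
\ip{v_0}{u_i}=x_i,\qquad \ip{u_i}{u_i}=x_i,\qquad \ip{v_i}{u_i}=y_i.
\]
By the first identity, the Gram matrix of $v_0,v_1,\dots,v_n,u_1,\dots,u_n$ is a
PSD matrix of the form \eqref{eq:s-psd}, in which $Z$ has leading block $Y$. The
other two identities are \eqref{eq:s-eq}. Thus $x\in\mathcal C$.
\end{proof}

The vertices of $\mathcal B$ need not satisfy the side constraints, which play
no part in the definition of $\mathcal C$. The given point $(x,y)$ is lifted
without being moved, so the proof applies to any set $\mathcal X$ and any
symmetric $Q$.

The second line of \eqref{eq:choice} is the rescaling of \cite{dcl,cwp}, written
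for Gram vectors. It projects $v_0$ onto the line spanned by $v_i$, a step also
familiar from orthonormal representations of graphs \cite{gls}. The first line
projects $v_0$ onto the whole space. This explains why both choices work: if
$u_i$ is the projection of $v_0$ onto any subspace containing $v_i$, then
$v_0-u_i$ is orthogonal to $u_i$ and to $v_i$. These two relations are the vector
forms of $x_i(1-x_i)=0$ and $y_i(1-x_i)=0$.

\section{Conclusion}

For fixed $(y,Y)$, the optimal perspective formulation confines $x$ to a box.
At a vertex of this box, Shor's matrix is obtained from the smaller one by
appending scaled copies of its own rows and columns. The equivalence theorem of
Han, G\'omez and Atamt\"urk, with arbitrary costs and side constraints, follows
from this fact and the convexity of Shor's relaxation.

\end{document}
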